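# TREATMENT RANKING WITH NEAR-OPTIMAL GENERALIZATION GUARANTEES AT EVERY SCORE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of a model's Area Under the Uplift Curve ($AUUC$) can be certified on the data used to train it. For classes of bounded scorers whose fat-shattering dimension grows at most polynomially, we construct a confidence interval for the true $AUUC$ that holds for all models at once and is computed from the training scores. Up to logarithms, its width is the largest change of $AUUC$ caused by a short and nearly reversible random displacement of the scores.

For norm-bounded linear scorers in an infinite-dimensional Hilbert space, and in other normed spaces of regular capacity, no uniformly valid interval is shorter by more than logarithmic factors. This holds at every distribution of scores and labels, in the worst case over the covariate laws of the four treatment–outcome groups. For the same classes we determine, up to logarithms, the minimax regret of arbitrary learners in a balanced randomized trial, near any given score distribution. The results are statistical: we do not give an efficient training algorithm.

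## 1 INTRODUCTION

A hospital or an advertiser that cannot treat everyone must decide who comes first. The usual procedure has three steps: run a randomized trial, select a model by its $AUUC$, and treat the top-scored members of the next cohort. The second step can overfit, and the loss is paid in the third.

Anonymous (n.d.), the starting point of this work, proposed to select models by a lower bound on $AUUC$ computed from the training set, in place of cross-validation. This raises a basic question. *Given the scores of a trained model and the capacity of its class, what is the best guarantee that can be issued?*

Margin bounds give a partial answer. They charge for every pair of individuals with nearly equal scores. Outcomes in uplift problems are very noisy, so such pairs are everywhere, and it has been unclear how much of that charge is necessary.

We answer the question up to logarithmic factors. Suppose a class can fit $d(\gamma)$ arbitrary signs at scale $\gamma$. On $n$ examples, overfitting at that scale acts as a random displacement of the scores by at most $\gamma$. This displacement is within squared Hellinger distance about $d(\gamma)/n$ of its own time reversal. The sensitivity of $AUUC$ to such displacements, denoted $\Omega$, gives both an upper and a lower bound. Our contributions are the following.

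1. A two-sided, data-dependent bound on $AUUC$ in terms of $\Omega$, for bounded classes of polynomial capacity. It needs no margin, density or noise assumption (Section 3).
2. An oracle inequality for selecting models by this bound (Section 4).
3. Two converses for linear classes in normed spaces of regular capacity (Section 5). No uniformly valid interval improves on $\Omega$ at any score distribution. In balanced trials, no learner improves on selection by the bound in a local minimax sense. Both hold up to logarithms.

Let $m$ be the size of the smallest treatment–outcome group. In Hilbert space, $\Omega$ is of order $m^{-2/3}$ for a ranker whose positive and negative scores are uniform on adjacent intervals, where margin bounds give $m^{-1/2}$. If only the $L^q$ norm of the comparator's score density is bounded, $1<q\le3$, the minimax regret is $m^{-2(q-1)/(3q-1)}$ up to logarithms.

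## 2 RELATED WORKS

### 2.1 Evaluation metrics

The $AUUC$ (Rzepakowski & Jaroszewicz (2010)) averages the gain of targeting over all budgets. Kuusisto et al. (2014) and Anonymous (n.d.) express it through two Areas Under the ROC Curve ($AUC$), one for each arm. We use their decomposition.

### 2.2 Generalization bounds for ranking

Bounds for the zero-one $AUC$ based on combinatorial dimensions (Agarwal et al. (2005); Clémençon et al. (2008; 2021)) are vacuous for linear classes whose dimension exceeds the sample size. Dimension-free bounds pass through a margin or a Lipschitz surrogate (Usunier et al. (2005); Rudin & Schapire (2009)).

Read together, Theorem 1 and Proposition 2 of Anonymous (n.d.) bound the zero-one gap of linear scorers by $O(R\Lambda/\sqrt m)$, where $R$ and $\Lambda$ bound the feature and weight norms. Betlei et al. (2020) state a similar result. Such a bound cannot hold in general. Give all four groups the same covariate law: one coordinate uniform on $[0,1/N]$, plus a vector drawn from a very large orthonormal set. With high probability the $N$ sampled vectors are distinct. Weights $\pm N^{-1/2}$ on them, and weight one on the first coordinate, then give empirical $AUUC$ one and true $AUUC$ zero. There are no ties, and $R,\Lambda\le\sqrt2$. A correct bound must therefore take the distribution of the scores into account.

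### 2.3 Sharp bounds and borrowed ideas

The closest sharp results concern classification. Grønlund et al. (2020) and Larsen & Schalburg (2025) give tight bounds for halfspaces in terms of the margin error at one scale. Boedihardjo (2024) proves a dimension-free root-$n$ bound on the Wasserstein error of linear projections. This yields the root-$m$ rate for $AUC$ when the score densities are bounded, since $AUC$ is then Wasserstein-Lipschitz, and we do not claim that case as new. Neither line of work identifies the rate at a given score distribution.

Describing a rate by a Hellinger modulus is due to Donoho & Liu (1991), and our benchmark for intervals follows Cai et al. (2013). Chaining with sup-norm covers appears in Srebro et al. (2010). Our displacements are approximate versions of the exchangeable pairs of Stein (1986). The lower bounds use Assouad's method and a second-moment argument familiar from block models (Mossel et al. (2015)).

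## 3 ANALYSIS AND GENERALIZATION BOUNDS

We write $AUUC$ as a functional of four score laws (Section 3.1), define its sensitivity (Section 3.2), state the bound (Section 3.3) and explain how to evaluate it (Section 3.4). Complete proofs are in the Appendix. We make the usual measurability assumptions.

### 3.1 Connection between AUUC and score laws

Condition on treatments and outcomes. The data $S$ then consist of four independent i.i.d. samples, one for each group $g\in\{T1,T0,C1,C0\}$ (arm and outcome), with laws $P_g$ and sizes $n_g\ge2$. Let $\bar g$ be the other group in the same arm. Put $m=\min_g n_g$ and $N=\sum_g n_g$.

For independent $V\sim\mu$ and $W\sim\nu$, let $G(\mu,\nu)=\mathbb E\,\mathrm{sgn}(V-W)$. This is $2AUC-1$, with ties counted as one half. For a quadruple $\boldsymbol\mu=(\mu_g)$ of laws on $\mathbb R$, let
$$U(\boldsymbol\mu)=\tfrac\alpha2\,G(\mu_{T1},\mu_{T0})+\tfrac\beta2\,G(\mu_{C0},\mu_{C1}).\tag1$$
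As in Anonymous (n.d.), the weights $\alpha,\beta\ge0$ sum to $2$, are proportional to the outcome variances of the arms, and are treated as fixed. Write $\alpha_g=\alpha/2$ for treated groups and $\alpha_g=\beta/2$ for controls. The case $\beta=0$ is ordinary bipartite ranking.

A model $f$ has true score laws $\boldsymbol\mu_f$ and empirical score laws $\hat{\boldsymbol\mu}_f$. Then $AUUC(f)=U(\boldsymbol\mu_f)$ and $\widehat{AUUC}(f)=U(\hat{\boldsymbol\mu}_f)$.

Let $\mathcal F$ be a class of functions with values in $[-2,2]$. Points $x_1,\dots,x_k$ are *$\gamma$-shattered* if, for some thresholds $r_i$, every $\sigma\in\{\pm1\}^k$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}_{\mathcal F}(\gamma)$.

A *scale* is an integer power of two. A *capacity* is a nonincreasing function $d$ on scales such that
$$d(\gamma)\ge\max(1,1/\gamma),\qquad d(\gamma/2)\le A\,d(\gamma).$$
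The class *has capacity $d$* if $\mathrm{fat}_{\mathcal F}\le d$. Every class whose fat-shattering dimension is polynomial in $1/\gamma$ has a capacity. Constants $C,c>0$ depend only on $A$.

### 3.2 Nearly reversible moves

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a measure $J$ on $\mathbb R^2$, let $J^\top$ be its image under exchange of the coordinates. Define its *irreversibility* as $\mathrm{irr}(J)=H^2(J,J^\top)$.

**Definition.** A *$(\gamma,\theta)$-move* from $\mu$ to $\mu'$ is the law $J$ of a pair $(V,V')$ with $V\sim\mu$, $V'\sim\mu'$, $|V-V'|\le\gamma$ and $\mathrm{irr}(J)\le\theta$.

Sending mass $\varepsilon$ to an empty location costs $2\varepsilon$. Tilting by $\varepsilon$ a balanced exchange between two well-populated locations costs only $O(\varepsilon^2)$. Set
$$\omega(\mu|\nu;\gamma,\theta)=\sup|G(\mu',\nu)-G(\mu,\nu)|,$$
where the supremum runs over $(\gamma,\theta)$-moves from $\mu$. The *sensitivity* of a quadruple is
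$$\Omega(\boldsymbol\mu)=\max_g\ \max_{\text{scales }\gamma}\ \alpha_g\,\omega\Big(\mu_g\,\Big|\,\mu_{\bar g};\ \gamma,\ \frac{d(\gamma)}{n_g}\Big).\tag2$$

### 3.3 Generalization bound

**Theorem 1.** *Let $\mathcal F$ take values in $[-2,2]$ and have capacity $d$. Let the laws $P_g$ be arbitrary.*

*(i) With probability at least $1-\delta$, for all $f\in\mathcal F$,*
$$\big|AUUC(f)-\widehat{AUUC}(f)\big|\le C\log^4(N/\delta)\ \Omega(\hat{\boldsymbol\mu}_f).$$

*(ii) For each fixed $f\in\mathcal F$, $\ \mathbb E\,\Omega(\hat{\boldsymbol\mu}_f)\le C\log N\ \Omega(\boldsymbol\mu_f)$.*

The proof has two parts. First, the training scores of every model are joined to its population scores by $O(\log N)$ moves, ordered from fine to coarse scales. Second, the effect of each move is controlled by the sensitivity at the *training* scores, although the move starts from an unobserved intermediate law.

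### 3.4 Computation of the bound

At empirical laws, each $\omega$ is obtained from two finite convex programs, one for each sign of the change. The variables are the masses sent from a score $t$ to $t\pm\gamma$ or to a score of the same group within distance $\gamma$. The objective is linear and $\mathrm{irr}$ is convex. Only $O(\log N)$ scales matter (Lemma 1).

There are also closed-form estimates. The *cells* at scale $\gamma$ are the intervals $[k\gamma,(k+1)\gamma)$, $k\in\mathbb Z$. Define the *crowding* $\Psi$ of a law $\mu$ by
$$\kappa(\mu;\gamma,\theta)=\inf_{\lambda\ge0}\Big\{\sum_{\text{cells }I}\frac{\mu(I)^3}{\mu(I)+\lambda}+\lambda\theta\Big\},\qquad \Psi(\mu)=\max_{\gamma\le1/2}\kappa\Big(\mu;\gamma,\frac{d(\gamma)}m\Big).\tag3$$
Empty cells are omitted from the sum. Let $\bar\mu=\frac14\sum_g\mu_g$ be the average score law.

**Proposition 1.** *For laws on $[-2,2]$:*

*(i) $\Omega(\boldsymbol\mu)\le C\,\Psi(\bar\mu)$.*

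*(ii) Let $V\sim\mu$ and $W\sim\nu$ be independent, and let $R=(1-G(\mu,\nu))/2$. Then $\omega(\mu|\nu;\gamma,\theta)$ and $\omega(\nu|\mu;\gamma,\theta)$ are both at most*
$$\min\{2\,\mathbb P(|V-W|\le\gamma),\ 4\sqrt{R\theta}+2\theta\}.$$

Use the first term of (ii) below a chosen margin and the second above it. This recovers the usual optimistic margin bound, up to logarithms.

## 4 PROPOSED APPROACH

Let $\mathcal F_1,\dots,\mathcal F_k$ satisfy the assumptions of Theorem 1, with a common $A$ and with sensitivities $\Omega_1,\dots,\Omega_k$. Form the intervals of Theorem 1 with $\delta=1/(kN)$. Select a model $\hat f$ whose lower endpoint is maximal over all classes, to within $1/N$.

**Corollary 1.** *For every $i$ and every fixed $f^*\in\mathcal F_i$,*
$$\mathbb E\big[AUUC(f^*)-AUUC(\hat f)\big]\le C\log^5(kN)\ \Omega_i(\boldsymbol\mu_{f^*}).$$

*Proof.* With probability at least $1-1/N$, all the intervals are valid. The regret is then at most $1/N$ plus the length of the interval of $f^*$. The complementary event contributes at most $2/N$. Apply Theorem 1(ii), and note that $\Omega_i\ge1/(4N)$ by Lemma 1(c). ∎

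Only the score distribution of the comparator enters. Other members of the class may overfit completely without affecting the guarantee.

## 5 TIGHTNESS AND COMPARISON OF RATES

### 5.1 Benchmark classes

Let $E$ be a normed space. On covariates $(b,x)$ with $|b|\le1$ and $\|x\|\le1$, consider
$$\mathcal F_E=\{(b,x)\mapsto b+w(x):\ w\in E^*,\ \|w\|\le1\}.$$
The coordinate $b$ can be read as an incumbent score that the model corrects.

We say that $E$ has *regular capacity $d$* if $d$ is a capacity and $d(\gamma)/A\le\mathrm{fat}_{\mathcal F_E}(\gamma)\le d(\gamma)$ at all scales $\gamma\le1$. An infinite-dimensional Hilbert space has regular capacity $d(\gamma)=\max(1,\gamma^{-2})$. See Mendelson & Schechtman (2004) for other spaces.

### 5.2 Tightness of the bound

A rule $CI(S,f)$ is *uniformly valid* if, for all laws $(P_g)$, with probability at least $15/16$ it contains $AUUC(f)$ for every $f\in\mathcal F_E$. It may use the covariates in any way, and it need not be centered at $\widehat{AUUC}$.

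**Theorem 2.** *Let $E$ have regular capacity $d$, and let $CI$ be uniformly valid. For all sample sizes and every quadruple $\boldsymbol\mu$ of laws on $(-1,1)$, there are laws $(P_g)$ and a fixed $f\in\mathcal F_E$ such that $\boldsymbol\mu_f=\boldsymbol\mu$ and*
$$\mathbb E\,\mathrm{length}\,CI(S,f)\ge c\,\Omega(\boldsymbol\mu).$$

By Theorem 1, a single rule has expected length at most $C\log^5N\ \Omega(\boldsymbol\mu)$ at every $\boldsymbol\mu$. Thus $\Omega$ is the optimal width at each score distribution, up to logarithms.

In Theorem 2 the four laws vary freely, as in the sampling model of Anonymous (n.d.). The next result also imposes the constraint that comes from randomization.

### 5.3 Optimality of selection by the bound

In a *balanced trial*, $X$ is independent of the treatment and both arms have outcome rate $\pi\le1/2$, so $\alpha=\beta=1$. The group sizes are $n_{T1}=n_{C1}=m$ and $n_{T0}=n_{C0}=m'$, with $\pi=m/(m+m')$.

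A *smoothing* of $\mu$ is a law that, at some scale $\gamma\le1/2$, gives each cell $I$ mass $\mu(I)$ and has density at most $4\mu(I)/\gamma$ on it. Define
$$\mathcal R(\mu)=\inf_{\text{learners}}\ \sup\ \mathbb E\big[AUUC(f^*)-AUUC(\hat f)\big].$$
The supremum runs over balanced trials of the given sizes, and over $f^*\in\mathcal F_E$ whose average score law is a smoothing of $\mu$. The comparator need not be Bayes-optimal. Learners may be randomized and may return any scorer, inside $\mathcal F_E$ or not.

**Theorem 3.** *Let $E$ have regular capacity $d$. For every law $\mu$ on $(-1,1)$,*
$$c\,\Psi(\mu)\le\mathcal R(\mu)\le C\log^5N\ \Psi(\mu).$$
*The rule of Section 4 attains the upper bound without knowing $\mu$.*

The difficulty is that an unrestricted learner could amplify a weak estimate of the uplift and overtake the comparator. The proof prevents this by making the uplift depend on products of two hidden signs.

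### 5.4 Comparison of rates

In a balanced trial with individual treatment effect $\tau$, define the *gain* of a policy $\chi(x)\in[0,1]$ as $\mathbb E[\tau(X)\chi(X)]/(2\pi)$. Averaged over budgets, the gain of targeting by $f$ equals $(1-\pi)AUUC(f)/2$.

**Proposition 2.** *Let $E$ be an infinite-dimensional Hilbert space, and let $\alpha=\beta=1$.*

*(i) If both arms are correctly ordered with margin $\gamma_*\le1$, then $\Omega=O(1/(\gamma_*^2m))$.*

*(ii) If $\mu_{T1}=\mu_{C0}$ is uniform on $(0,1)$ and $\mu_{T0}=\mu_{C1}$ is uniform on $(-1,0)$, then $\Omega=\Theta(m^{-2/3})$.*

*(iii) Let $1<q\le3$. In balanced trials, consider comparators whose average score law has a density $\rho$ with $\int\rho^q\le512$. The minimax regret against them is $m^{-2(q-1)/(3q-1)}$, up to a factor $O(\log^5N)$.*

*(iv) For every policy learner there are a balanced trial and an $f^*\in\mathcal F_E$ with score density at most $4$, such that treating the top half under $f^*$ exceeds the learner's expected gain by at least $c\,m^{-1/3}$.*

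By (iii), $q=3$ is the threshold for the root-$m$ rate. By (iii) and (iv), matching a model on average over budgets is polynomially easier than matching it at one fixed budget, for the same class and the same density assumption.

## 6 CONCLUSION AND FUTURE WORKS

We identified, up to logarithms, the quantity that governs certification of $AUUC$ on training data for norm-bounded linear classes of regular capacity. It is the sensitivity of the score distribution to short, nearly reversible moves. We also showed that selection by the resulting bound is locally minimax in balanced trials, again up to logarithms.

Our constants and logarithmic factors are not tuned for numerical use. Removing the logarithms is open. So is finding conditions under which the lower endpoint can be maximized efficiently.

## REFERENCES

S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *JMLR*, 2005.

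N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under double-blind review, n.d.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

A. Betlei, E. Diemert, and M.-R. Amini. Treatment targeting by AUUC maximization with generalization guarantees. arXiv:2012.09897, 2020.

M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

T. Cai, M. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 2013.

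S. Clémençon, M. Limnios, and N. Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943, 2021.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

F. Kuusisto, V. Santos Costa, H. Nassif, E. Burnside, D. Page, and J. Shavlik. Support vector machines for differential prediction. *ECML PKDD*, 2014.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv preprint, 2025.

S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 2004.

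E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

C. Rudin and R. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *JMLR*, 2009.

P. Rzepakowski and S. Jaroszewicz. Decision trees for uplift modeling. *ICDM*, 2010.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

## APPENDIX

### A Elementary properties of moves

Let $\varphi_\nu(t)=\mathbb E\,\mathrm{sgn}(t-W)$ for $W\sim\nu$. This function is nondecreasing. For any function $\varphi$, write $\Delta\varphi(t,t')=\varphi(t')-\varphi(t)$. A move $J$ changes $G(\cdot,\nu)$ by $\int\Delta\varphi_\nu\,dJ$.

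We identify finite measures on $\mathbb R^2$ with their densities relative to a symmetric dominating measure. The functional $\mathrm{irr}$ is convex and homogeneous. It is at most twice the total mass, and it ignores the diagonal. It does not increase when one Markov kernel is applied independently to both coordinates.

Write $J=J_0+D$, where $J_0=\min(J,J^\top)$ is symmetric. We call $D$ the *net flow*. Then $\int\Delta\varphi\,dJ=\int\Delta\varphi\,dD$. Where $D>0$ we have $(\sqrt J-\sqrt{J^\top})^2\ge D^2/(4J)$, so
$$\int D^2/J\le4\,\mathrm{irr}(J).\tag4$$

**Lemma 1.** *Write $\omega=\omega(\mu|\nu;\gamma,\theta)$.*

*(a) If $B$ is a measure on $\{|t-t'|\le\gamma\}$ whose first marginal is at most $\mu$, then $|\int\Delta\varphi_\nu\,dB|\le\max(1,\mathrm{irr}(B)/\theta)\,\omega$. In particular, $\omega(\mu|\nu;\gamma,K\theta)\le K\omega$ for $K\ge1$.*

*(b) The net flow of a $(\gamma,\theta)$-move from $\mu$ satisfies $\int|\Delta\varphi_\nu|\,dD\le2\omega$.*

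*(c) For laws on $[-2,2]$, $\Omega\ge\alpha_g/(2n_g)$ for each $g$. The maximum in (2) is attained with $1/(4N)\le\gamma\le8$.*

*Proof.* (a) Divide $B$ by $\max(1,\mathrm{irr}(B)/\theta)$ and place the missing mass on the diagonal.

(b) Apply (a) to $J_0+D\,1_{t'>t}$ and to $J_0+D\,1_{t'<t}$. Both have irreversibility at most $\theta$.

(c) Shift a fraction $1/(2n_g)$ of $\mu_g$ by $+8$ or by $-8$. One of these two moves changes $G$ by at least $1/(2n_g)$. Clipping destinations to $[-3,3]$ shows that scales above $8$ add nothing. For $\gamma\le1/(2N)$ the constraint on $\mathrm{irr}$ is void, and $\omega$ is then nondecreasing in $\gamma$. ∎

### B Proof of Theorem 1

Put $\ell=\log(N/\delta)$, $\gamma_j=2^{-j}$, $j_0=\lceil\log_2N\rceil$ and $M=2N^2$. We use three standard facts.

- On any $M$ points and for $\gamma\le1/2$, the class $\mathcal F$ has a sup-norm cover of radius $4\gamma$ whose size has logarithm at most $C(1+\mathrm{fat}_{\mathcal F}(\gamma))\log^2(M/\gamma)$ (Alon et al. (1997); Anthony & Bartlett (1999), Theorem 12.8).
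- The empirical law $\hat p$ of $n$ independent draws from a law $p$ on $r$ symbols satisfies $\mathbb P(H^2(\hat p,p)\ge u)\le(n+1)^re^{-nu}$. This is the method of types (Cover & Thomas (2006), Chapter 11) combined with $H^2\le KL$.
- The empirical law $\hat\nu$ of $n\ge2$ draws from $\nu$ satisfies $\mathbb E\sup_I(\hat\nu(I)-2\nu(I))_+\le C\log n/n$, where $I$ ranges over intervals. This follows from the relative VC inequality (Boucheron et al. (2005), Theorem 5.1).

**Lemma 2.** *Draw $n\le N$ points without replacement from a fixed population of $M$ points. With probability at least $1-\delta$, the following holds for every $f\in\mathcal F$. The sample law of $f$ is joined to its population law by one move at scale $\gamma_{j_0}$, followed by two moves at each of the scales $\gamma_{j_0-1},\dots,\gamma_0$ in that order. Here a move at scale $\gamma$ means a $(10\gamma,\,C\ell^2d(\gamma)/n)$-move.*

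*Proof.* Round the covers to the grid $\gamma_j\mathbb Z$. Each $f$ then has approximations $Z_j$ on the population with $|Z_j-f|\le5\gamma_j$. We take $Z_0=0$. As $f$ varies, there are at most $\exp(C\ell^2d(\gamma_j))$ pairs $(Z_j,Z_{j+1})$. Each pair partitions the population into at most $C/\gamma_j\le Cd(\gamma_j)$ level sets.

Let $Q_j$ be the law on the population that gives each level set of $Z_j$ its sample frequency, spread uniformly over that set. Define $Q_{j,j+1}$ in the same way from the pair. Thus $Q_0$ is uniform.

Since $(1-n/M)^{-n}\le2$, any event is at most twice as likely without replacement as with replacement. The types bound and a union bound therefore give, with probability at least $1-\delta$,
$$H^2(Q_{j,j+1},Q_0)\le C\ell^2d(\gamma_j)/n\qquad\text{for all }f\text{ and all }j<j_0.$$
Coarsening a partition decreases $H$. Hence the same bound holds for $H^2(Q_j,Q_0)$ and $H^2(Q_{j+1},Q_0)$.

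Suppose that two laws $Q,Q'$ give equal masses to each level set of $Z_j$. Draw a level set according to these masses. Then draw two points in it independently, from the conditional laws $a$ of $Q$ and $a'$ of $Q'$. Their scores differ by at most $10\gamma_j$. Since $H^2(a\otimes a',a'\otimes a)\le2H^2(a,a')$, the resulting move has irreversibility at most $2H^2(Q,Q')$.

Apply this construction along the sequence
$$\text{sample},\ Q_{j_0},\ Q_{j_0-1,j_0},\ Q_{j_0-1},\ \dots,\ Q_{0,1},\ Q_0.$$
The first move costs at most $2\le2d(\gamma_{j_0})/n$. The triangle inequality for $H$, through $Q_0$, bounds the cost of the others. ∎

The next lemma transfers a move from an intermediate law back to the training law.

**Lemma 3.** *Let $(V,\tilde V)$ and $(W,\tilde W)$ be independent pairs with marginal laws $\mu,\tilde\mu$ and $\nu,\tilde\nu$. Assume $|V-\tilde V|\le\xi$ and $|W-\tilde W|\le\xi$, and put*
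$$\varepsilon=\mathbb E|\mathrm{sgn}(V-W)-\mathrm{sgn}(\tilde V-\tilde W)|.$$
*Let $J$ be a $(\gamma,\theta)$-move from $\tilde\mu$ to $\tilde\mu'$. One can define $\tilde V'\sim\tilde\mu'$, with $(V,\tilde V,\tilde V')$ independent of $(W,\tilde W)$ and $|\tilde V'-\tilde V|\le\gamma$, such that for all $K\ge1$,*
$$\mathbb E|\mathrm{sgn}(\tilde V'-\tilde W)-\mathrm{sgn}(\tilde V-\tilde W)|\le64K\,\omega(\mu|\nu;\gamma+2\xi,\theta)+4\varepsilon/K.\tag5$$

*Proof.* Write $r=\gamma+2\xi$, $\omega=\omega(\mu|\nu;r,\theta)$, $\varphi=\varphi_\nu$ and $\tilde\varphi=\varphi_{\tilde\nu}$. The two marginals of $J_0$ coincide, so replacing $J_0$ by diagonal mass preserves the marginals of $J$. Use this modified coupling for $(\tilde V,\tilde V')$. The left side of (5) is then $\int|\Delta\tilde\varphi|\,dD$.

Split $D=D_1+D_2$, where $D_1$ is the restriction of $D$ to $\{KD\le J_0\}$.

*The part $D_2$.* Here $J\le2KD$, so (4) shows that $D_2$ has mass at most $8K\theta$. Let $u\in[0,1]$ be the density of its first marginal relative to $\tilde\mu$. By monotonicity of $\mathrm{sgn}$,
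$$\int|\Delta\tilde\varphi|\,dD_2\le\mathbb E\big[u(\tilde V)\big(\tilde\varphi(\tilde V+\gamma)-\tilde\varphi(\tilde V-\gamma)\big)\big]\le\mathbb E\big[u(\tilde V)\big(\varphi(V+r)-\varphi(V-r)\big)\big].$$
Weight the laws of $(V,V+r)$ and $(V,V-r)$ by $u(\tilde V)$. Each resulting measure has first marginal at most $\mu$ and irreversibility at most $16K\theta$. Lemma 1(a) bounds the last display by $32K\omega$.

*The part $D_1$.* Let $D_+=D_1\,1_{t'>t}$, and amplify this flow by setting
$$B=\tfrac12\big[J_0+K(D_+-D_+^\top)\big].$$
Then $0\le B\le J_0$, so both marginals of $B$ are at most $\tilde\mu$. Where $D_+>0$,
$$(\sqrt B-\sqrt{B^\top})^2\le K^2D^2/J_0\le2K^2D^2/J.$$
Counting the transposed set as well, (4) gives $\mathrm{irr}(B)\le16K^2\theta$.

Apply the conditional law of $V$ given $\tilde V$ independently to both coordinates of $B$. The result $B'$ lives on $\{|t-t'|\le r\}$. Its first marginal is at most $\mu$, and $\mathrm{irr}(B')\le16K^2\theta$. Put $\bar\varphi(t)=\mathbb E[\varphi(V)\mid\tilde V=t]$. Lemma 1(a) gives
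$$K\int\Delta\bar\varphi\,dD_+=\int\Delta\varphi\,dB'\le16K^2\omega.$$
By independence of the two pairs, $\int|\bar\varphi-\tilde\varphi|\,d\tilde\mu\le\varepsilon$. Both marginals of $KD_+\le J_0$ are at most $\tilde\mu$. Therefore
$$\int|\Delta\tilde\varphi|\,dD_+=\int\Delta\tilde\varphi\,dD_+\le16K\omega+2\varepsilon/K.$$
The restriction of $D_1$ to $t'<t$ is treated in the same way. Adding the three contributions proves (5). ∎

**Proof of Theorem 1(i).** Fix one arm. Complete each of its two samples to a population of $M$ i.i.d. points. Given the populations, the samples are uniform subsamples, so Lemma 2 applies to both.

On its event, fix $f$. Let $\Omega'$ be the largest of the quantities $\omega$ in (2) for this arm, evaluated at $\hat{\boldsymbol\mu}_f$. Interleave the two chains of moves in order of increasing scale. There are $L=4j_0+2$ steps.

Start from independent empirical scores $V,W$, with $\tilde V=V$ and $\tilde W=W$. At each step apply Lemma 3 with $K=L$, exchanging the roles of the two groups when needed. Before a step at scale $\gamma_j$, each accumulated displacement is at most $\sum_{i\ge j}20\gamma_i\le40\gamma_j$. The range in (5) is thus at most $90\gamma_j\le128\gamma_j$.

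Since $d(\gamma_j)\le A^7d(128\gamma_j)$, Lemma 1(a) bounds the $\omega$ in (5) by $C\ell^2\Omega'$. Hence
$$\varepsilon_{\text{new}}\le(1+4/L)\,\varepsilon+CL\ell^2\Omega'.$$
After $L$ steps, $\varepsilon\le CL^2\ell^2\Omega'\le C\ell^4\Omega'$. This bounds the difference between the sample and population values of $G$.

It remains to pass from the populations to the true laws. Fix the original sample and a model $f$, which may depend on it. The value of $G$ on the added points alone is unbiased and has variance at most $2/N^2$. Including the original points changes it by at most $4N/M=2/N$. By Chebyshev's inequality, the population value is within $4/N$ of the true value with probability at least $1/2$.

Consequently, the probability that some $f$ has a gap above $C\ell^4\Omega'+4/N$ is at most twice the probability that Lemma 2 fails for one of the two groups. Sum over the arms with their weights and rescale $\delta$. Lemma 1(c) absorbs the term $4/N$. ∎

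**Proof of Theorem 1(ii).** Fix a group with score law $\mu$, and let $\nu$ be the law of the opposite group. Put $\zeta=\sup_I(\hat\nu(I)-2\nu(I))_+$. For $t<t'$ we have $\Delta\varphi_\nu=\nu((t,t'])+\nu([t,t'))$, so $|\Delta\varphi_{\hat\nu}|\le2|\Delta\varphi_\nu|+2\zeta$. By Lemma 1(b),
$$\omega(\hat\mu|\hat\nu;\gamma,\theta)\le4\,\omega(\hat\mu|\nu;\gamma,\theta)+2\zeta.$$

Any sample-dependent $(\gamma,\theta)$-move from $\hat\mu$ averages to a $(\gamma,\theta)$-move from $\mu$, because $\mathrm{irr}$ is convex. Treating increases and decreases of $G$ separately gives
$$\mathbb E\,\omega(\hat\mu|\nu;\gamma,\theta)\le2\,\omega(\mu|\nu;\gamma,\theta).$$
Sum over the groups and over the $O(\log N)$ relevant scales. The term $\zeta$ does not depend on the scale. By the third fact and Lemma 1(c), $\alpha_g\mathbb E\zeta\le C\log N\ \Omega(\boldsymbol\mu_f)$. ∎

### C Proof of Proposition 1

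Let $h_\lambda(u)=u^3/(u+\lambda)$. This function is convex and increasing, and $h_\lambda(Ku)\le K^3h_\lambda(u)$ for $K\ge1$.

The quantity $\kappa$ satisfies $\kappa(\mu;\gamma,K\theta)\le K\kappa(\mu;\gamma,\theta)$. For $\theta\ge1$ it equals $\sum_I\mu(I)^2$, since $h_\lambda(u)\ge u^2-\lambda u$. At scale $1/2$ some cell has mass at least $1/9$, which gives
$$\Psi(\mu)\ge c\min\{1,\sqrt{d(1/2)/m}\}\ge c/\sqrt m.\tag6$$

(i) Consider a $(\gamma,\theta)$-move from $\mu_g$, with $\theta=d(\gamma)/n_g\le d(\gamma)/m$. By (4) and Cauchy–Schwarz, its net flow has mass at most $\min(1,2\sqrt\theta)$. Together with (6), this settles the scales $\gamma\ge1$.

For $\gamma\le1/2$, let $p_I$ be the $\bar\mu$-mass of the cell $I$ and its two neighbors. Let $D_I$ be the net flow starting in $I$. The move changes $G$ by at most $8\sum_Ip_ID_I$. Also $D_I\le\mu_g(I)\le4p_I$, and (4) gives $\sum_ID_I^2/p_I\le16\theta$.

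If $p_I\ge\lambda$, then $p_ID_I\le8h_\lambda(p_I)$. Otherwise,
$$p_ID_I\le p_I^3/\lambda+\lambda D_I^2/(4p_I)\le2h_\lambda(p_I)+\lambda D_I^2/(4p_I).$$
By convexity, $\sum_Ih_\lambda(p_I)\le27\sum_Ih_\lambda(\bar\mu(I))$. Summing over $I$ and minimizing over $\lambda$ bounds the change by $C\kappa(\bar\mu;\gamma,\theta)$.

(ii) A comparison can change only if $|V-W|\le\gamma$, which gives the first bound. For the second, $R=\int\frac12(1-\varphi_\nu)\,d\mu$ is the mean of a function with values in $[0,1]$. Its value $R'$ after the move therefore satisfies $|\sqrt{R'}-\sqrt R|\le H(\mu,\mu')$. The laws $\mu,\mu'$ are the first marginals of $J,J^\top$, so $H(\mu,\mu')\le\sqrt\theta$. Moves of $\nu$ are treated symmetrically. ∎

### D Proof of Theorem 2

We first record a standard observation. If $k\le\mathrm{fat}_{\mathcal F_E}(\gamma)$, there are $x_1,\dots,x_k$ in the unit ball and functionals $w_\sigma$ in the dual unit ball such that
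$$w_\sigma(x_i)=\gamma\sigma_i\qquad\text{for all }\sigma\in\{\pm1\}^k\text{ and all }i.\tag7$$
Indeed, take $k$ shattered points. The set $\{(w(x_i))_i:\|w\|\le1\}$ is convex and compact. Half the difference of the functionals realizing two opposite patterns shows that its support function is at least $\gamma\|\cdot\|_1$. So the set contains $[-\gamma,\gamma]^k$. In particular, the $x_i$ are linearly independent. Write $f_\sigma(b,x)=b+w_\sigma(x)$.

Choose $g$ and $\gamma$ attaining (2). Clipping destinations to $[-1,1]$ changes no comparison with a law on $(-1,1)$. We may therefore assume that $\gamma\le2$ and that moves stay in $[-1,1]$.

Put $k=\lceil d(\gamma)/A\rceil$, and use (7) at scale $\gamma/2$. By Lemma 1(a), some $(\gamma,k/(4n_g))$-move $J$, from $\mu_g$ to a law $\mu'$, changes $U$ by an amount $\Gamma\ge c\,\Omega(\boldsymbol\mu)$ in absolute value.

Define $P_g^\sigma$ as follows. Draw $(t,t')\sim J$ and an independent uniform index $i\le k$, and set
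$$X=\Big(\frac{t+t'}2,\ \sigma_i\,\frac{t-t'}\gamma\,x_i\Big).$$
In each other group $g'$, set $X=(t,0)$ with $t\sim\mu_{g'}$.

In group $g$, the score $f_{\sigma'}(X)$ equals $t$ if $\sigma_i'=\sigma_i$, and $t'$ otherwise. So under $P^\sigma$, the model $f_\sigma$ has score laws $\boldsymbol\mu$. The $AUUC$ of $f_{\sigma'}$ differs from $U(\boldsymbol\mu)$ by $\Gamma\,h(\sigma,\sigma')$, where $h$ is the fraction of unequal coordinates.

Flipping $\sigma_i$ replaces $J$ by $J^\top$ on an event of probability $1/k$. The two laws of $S$ are thus at squared Hellinger distance at most $n_g\,\mathrm{irr}(J)/k\le1/4$. Their total variation distance is at most $1/2$.

Let $\sigma$ be uniform, let $S$ be drawn under $P^\sigma$, and draw $\sigma'$ from the posterior given $S$. Each $\sigma_i'$ is a test of $\sigma_i$ based on $S$, so $\mathbb Eh(\sigma,\sigma')\ge1/4$.

The pairs $(\sigma,S)$ and $(\sigma',S)$ have the same law. By uniform validity, with probability at least $7/8$ the interval $CI(S,f_\sigma)$ contains the $AUUC$ of $f_\sigma$ under both $P^\sigma$ and $P^{\sigma'}$. Its expected length is therefore at least $\Gamma(1/4-1/8)$. Some fixed $\sigma$ attains this bound. ∎

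### E Proof of Theorem 3

**Upper bound.** Let $\mu'$ be a smoothing of $\mu$ at scale $\gamma$. At scales at least $\gamma$, the two laws have the same cell masses. At a finer scale, each subcell of a cell $I$ has $\mu'$-mass at most four times the average $\mu$-mass of the subcells of $I$. Convexity of $h_\lambda$ gives $\Psi(\mu')\le64\Psi(\mu)$. Now apply Corollary 1 and Proposition 1(i).

**Construction.** Fix a scale $\gamma\le1/2$, an integer $k\ge1$ with $2k\le\mathrm{fat}_{\mathcal F_E}(\gamma)$, and amplitudes $\varepsilon_I\in[0,1]$. Use (7) with $2k$ points, and put $\eta=\gamma/8$.

Define a covariate law $P$ as follows. Choose a cell $I=[t,t+\gamma)$ with probability $\mu(I)$, and toss a fair coin.

- On heads, take $b$ uniform on $[t+4\eta,t+5\eta)$ and $x=0$. Set $z_\sigma=0$.
- On tails, take $b$ uniform on $[t+3\eta,t+4\eta)$ and $x=(sx_i+s'x_{k+j})/8$. Here $i,j\le k$ and the signs $s,s'$ are uniform and independent. Set $z_\sigma=\varepsilon_I\,ss'\sigma_i\sigma_{k+j}$.

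The law $P$ does not depend on $\sigma$. The quantity $z_\sigma$ is a function of $(b,x)$ with mean zero.

Let the outcome probability be $\pi(1+z_\sigma)$ under treatment and $\pi(1-z_\sigma)$ under control. This is a balanced trial. With $\varrho=m/m'\le1$, the groups $T1,T0,C1,C0$ have densities
$$1+z_\sigma,\qquad1-\varrho z_\sigma,\qquad1-z_\sigma,\qquad1+\varrho z_\sigma$$
relative to $P$. These average to one. Substituting in (1) gives, for any scorer $f$,
$$AUUC(f)=(1+\varrho)\langle z_\sigma,r_f\rangle,\qquad r_f(x)=\mathbb E_{X'\sim P}\,\mathrm{sgn}(f(x)-f(X')),\tag8$$
where the inner product is that of $L^2(P)$.

**The comparator.** Within a cell $I$, the scores of $f_\sigma$ are uniform on four consecutive disjoint blocks of length $\eta$:

| Block | Share of $\mu(I)$ | $z_\sigma/\varepsilon_I$ | Mean quantile within $I$ |
|---|---|---|---|
| $[t+\eta,t+2\eta)$ | $1/8$ | $+1$ | $1/16$ |
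| $[t+3\eta,t+4\eta)$ | $1/4$ | $-1$ | $1/4$ |
| $[t+4\eta,t+5\eta)$ | $1/2$ | $0$ | $5/8$ |
| $[t+5\eta,t+6\eta)$ | $1/8$ | $+1$ | $15/16$ |

The score law of $f_\sigma$ is thus a smoothing of $\mu$. The products of the last three columns sum to $1/16$, and $z_\sigma$ has mean zero on each cell. Since $r_{f_\sigma}$ is twice the score quantile minus one, (8) gives
$$AUUC(f_\sigma)\ge\tfrac18\sum_I\varepsilon_I\,\mu(I)^2.\tag9$$

**The learner.** Put $v=\|z_\sigma\|^2=\frac12\sum_I\mu(I)\varepsilon_I^2$, and assume $4mv\le k/2$. Let $\sigma$ be uniform. We claim that every data-dependent function $\hat r$ with $|\hat r|\le1$ satisfies
$$\mathbb E\langle z_\sigma,\hat r\rangle\le6\sqrt m\,v/k.\tag10$$

Let $L_\sigma$ be the likelihood ratio of the data relative to the experiment in which all four groups have law $P$. Write $\mathbb E_0$ for expectation in that experiment. Cauchy–Schwarz bounds the left side of (10) by the square root of
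$$\mathbb E_0\big\|\mathbb E_\sigma L_\sigma z_\sigma\big\|^2=\mathbb E_{\sigma,\sigma'}\big[\langle z_\sigma,z_{\sigma'}\rangle\,\mathbb E_0L_\sigma L_{\sigma'}\big],\tag{11}$$
where $\sigma'$ is an independent copy of $\sigma$.

Let $y_1$ and $y_2$ be the averages of $\sigma_i\sigma_i'$ over the first and the last $k$ coordinates, and put $y=y_1y_2$. Then $\langle z_\sigma,z_{\sigma'}\rangle=vy$ and
$$\mathbb E_0L_\sigma L_{\sigma'}=(1+vy)^{2m}(1+\varrho^2vy)^{2m'}.$$
Since $m'\varrho^2\le m$, this product differs from $1$ by at most $4mv|y|\,e^{4mv|y|}$. We also have $\mathbb Ey=0$ and $|y|\le(y_1^2+y_2^2)/2$. Hence (11) is at most
$$4mv^2\big(\mathbb E\,y_1^2e^{ky_1^2/4}\big)^2\le32mv^2/k^2.$$
The last step holds because the even moments of $\sqrt k\,y_1$ are at most those of a standard Gaussian. This proves (10).

**Choice of parameters.** Take $\gamma$ attaining the maximum in (3). An Auerbach basis of a plane in $E$ shows that $\mathrm{fat}_{\mathcal F_E}(1/2)\ge2$. We may therefore take $k=\min\{m,\lfloor\mathrm{fat}_{\mathcal F_E}(\gamma)/2\rfloor\}\ge1$. By the properties of $\kappa$ in Appendix C, $\kappa(\mu;\gamma,k/m)\ge c\,\Psi(\mu)$.

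Choose $\lambda\ge0$ such that
$$\sum_I\frac{\mu(I)^3}{(\mu(I)+\lambda)^2}=\frac km.$$
This is possible because the sum decreases continuously from $1$ to $0$. For this $\lambda$ we have $\lambda k/m\le\sum_Ih_\lambda(\mu(I))$. Hence $\sum_Ih_\lambda(\mu(I))\ge\kappa(\mu;\gamma,k/m)/2$.

Set $\varepsilon_I=c_0\,\mu(I)/(\mu(I)+\lambda)$, with $0<c_0\le1/2$. Then $v=c_0^2k/(2m)$, so (10) applies. By (8), (9) and (10), the regret averaged over $\sigma$ is at least
$$c\,c_0\Psi(\mu)-6c_0^2/\sqrt m.$$
In view of (6), a small enough constant $c_0$ completes the proof. ∎

### F Proof of Proposition 2

(i) Apply Proposition 1(ii) with $R=0$. Scales below $\gamma_*$ contribute nothing, and the others contribute at most $2/(\gamma_*^2m)$.

(ii) By symmetry it suffices to consider moves of the uniform law on $(0,1)$. Only flow into $(-\infty,0)$ changes $G$. That flow has no reverse flow, so its mass is at most $\theta$. Its mass is also at most $\gamma$, and it changes $\varphi_\nu$ by at most $2\min(\gamma,1)$.

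Conversely, for $\gamma\le1$, shift mass $\min(\gamma,\theta)/2$ from $(0,\gamma/2)$ down by $\gamma$. This changes $G$ by at least $\gamma\min(\gamma,\theta)/2$. With $\theta=1/(\gamma^2m)$, the maximum over scales is of order $m^{-2/3}$.

(iii) Put $s=\gamma^{(q-1)/q}$, $\theta=1/(\gamma^2m)$ and $p=m^{-(q-1)/(3q-1)}$. Note that $\theta=p$ when $s=p$. Hölder's inequality gives $\sum_I\mu(I)^q\le512\,s^q$. We bound $\kappa$ in three cases.

- For $s\ge p$, use $h_\lambda(u)\le u^3/\lambda$ to get $\kappa\le C\sqrt{\theta s^3}$. This expression is nonincreasing in $s$ and equals $Cp^2$ at $s=p$.
- For $s\le p$ and $q\le2$, take $\lambda=0$ to get $\kappa\le Cs^2\le Cp^2$.
- For $s\le p$ and $q\ge2$, use $h_\lambda(u)\le u^q\lambda^{2-q}$ to get $\kappa\le Cs^{q/(q-1)}\theta^{(q-2)/(q-1)}$. This expression is nondecreasing in $s$ and equals $Cp^2$ at $s=p$.

Thus $\Psi\le Cp^2$. Corollary 1 and Proposition 1(i) give the upper bound.

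For the lower bound, take the largest scale $\gamma$ with $s\le p$. Let $\mu$ place mass $s$ uniformly on $[0,\gamma)$, and the remaining mass uniformly on $(-1,1)$. Its density satisfies $\int\rho^q\le2^q$, so every smoothing satisfies $\int\rho^q\le8^q\le512$. Since $\theta\ge s$,
$$\Psi(\mu)\ge\inf_\lambda\{h_\lambda(s)+\lambda s\}=s^2\ge cp^2.$$
Apply Theorem 3.

(iv) Take the largest scale $\gamma$ with $m\gamma^3\le10^{-4}$. Let $\mu$ give mass $\gamma/2$ to $I_0=[0,\gamma)$. Let it give equal masses, spread uniformly, to $(-1,0)$ and $[\gamma,1)$. Use the construction of Appendix E with $2k=\gamma^{-2}$, $\varepsilon_{I_0}=1$, and all other amplitudes zero. The score density of $f_\sigma$ is then at most $4$.

The gain of a policy $\chi$ equals $\langle z_\sigma,\chi\rangle$. The median score of $f_\sigma$ lies in the third block of $I_0$. Treating the top half therefore gains $\mu(I_0)/8=\gamma/16$.

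Here $v=\gamma/4$ and $4mv\le k/2$. By (10), any learner gains on average at most $3\sqrt m\,\gamma^3\le\gamma/32$. For some $\sigma$, the difference is therefore at least $\gamma/32\ge c\,m^{-1/3}$. ∎
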